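# Polynomial-Size Linear and Semidefinite Relaxations of the Symmetric Circulant Traveling Salesman Problem Have Worst-Case Gap at Least 9/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk and Dobre compared four lower bounds for the symmetric circulant traveling salesman problem (SCTSP), and found that semidefinite programming did not improve on the Held-Karp bound in their tests. We prove a limit that holds for all linear and semidefinite relaxations whose feasible region does not depend on the costs. Fix an integer $p\ge16$ and let the number $n$ of cities be a large multiple of $p$. For every such relaxation of size at most $n^{\gamma\log n/(\log\log n)^2}$, where $\gamma=\gamma(p)>0$, there is an instance whose optimal value exceeds the bound by a factor of more than $9/8-2/p$. Hence no family of polynomial size has a worst-case integrality gap below $9/8$. The costs are nonnegative but not metric, and no complexity assumption is needed. It also follows that, for these $n$, the edge-length polytope has superpolynomial semidefinite extension complexity.

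**Keywords:** traveling salesman problem, circulant matrices, semidefinite programming, extended formulations

**AMS classification:** 90C22, 90C27

## 1 Introduction

A matrix $D$ of order $n$ is *symmetric circulant* if $D_{uv}$ depends only on the length $\min\{|u-v|,\,n-|u-v|\}$ of the edge $\{u,v\}$. The edges of one length form a *stripe*. An instance of the symmetric circulant traveling salesman problem (SCTSP) is therefore a vector $c\ge0$ of $d=\lfloor n/2\rfloor$ stripe costs, and one asks for the least cost $\mathrm{OPT}(c)$ of a tour. As is usual for this problem, the triangle inequality is not assumed. The problem arises in cutting wallpaper [5] and in designing reconfigurable networks [16].

De Klerk and Dobre [2] asked how well $\mathrm{OPT}(c)$ can be bounded from below. They reduced the semidefinite programming (SDP) relaxation of [3] to a linear program (LP). They then compared it with the Held-Karp bound, the 1-tree bound and the closed-form bound of Van der Veen [18].

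Gutekunst and Williamson [12] proved the conjecture from [2] that the Held-Karp and Van der Veen bounds coincide, and showed that their worst-case integrality gap is exactly 2. In search of stronger inequalities they introduced the *edge-length polytope* $EL(n)\subset\mathbb R^d$ [13], the convex hull of the vectors that count how often a tour uses each stripe. Gutekunst [10] proved that $EL(n)$ has $n^{\Omega(\log n)}$ vertices if $n$ is a power of 2. A polytope with many vertices may still have a small description, so these results leave room for a small LP or SDP that solves the SCTSP exactly.

For the general TSP, small exact formulations were excluded by Fiorini et al. [4] for LP, and by Lee, Raghavendra and Steurer [15] for SDP. A recent preprint [20] shows that exponential size is needed even for a factor 1.0088 on instances with distances one and two. The relaxation of [3] has an unbounded gap [14]. These theorems do not address circulant costs.

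In this paper we consider all LP and SDP relaxations of the SCTSP at once, requiring only that the costs enter through the objective function alone. We prove the following.

1. Let $p\ge16$ be fixed and let $n$ be a large multiple of $p$. A relaxation with integrality gap at most $9/8-2/p$ has size $n^{\Omega(\log n/(\log\log n)^2)}$ (Theorem 13).
2. Consequently, every family of relaxations of polynomial size has worst-case gap at least $9/8$. For the values of $n$ in item 1, the polytope $EL(n)$ has no semidefinite description of polynomial size (Corollary 14).

The difficulty is that a circulant instance has no room for local gadgets: an edge that is cheap in one place is cheap everywhere. In our instances a stripe of cost zero splits the cities into $p$ cycles. A cheap tour has to pass once around these cycles, and closing it imposes a congruence. This congruence forces the tour to use $k$ prescribed short edges and about $k$ long ones.

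Each short edge threatens to form a subtour with the free path below it, unless another edge of the tour lands on that path. The long edges can do this at no extra cost if they encode a solution of a certain system of equations over $\mathbb F_2$. We choose a system that is far from solvable but has no sum-of-squares refutation of low degree, and then apply the main theorem of [15].

### Outline

Section 2 defines the class of bounds and quotes the theorem that we need from [15]. The instances are derived in Section 3 and their tours are analysed in Section 4. Section 5 compares the bounds with the optimal value, and Section 6 lists open problems.

### Notation and preliminaries

The cities are the elements of $\mathbb Z_n$, and $[N]:=\{1,\dots,N\}$. For a tour $T$, the vector $t(T)\in\mathbb Z^d$ counts its edges in each stripe, so that $T$ costs $c^Tt(T)$.

Throughout we fix an integer $p\ge16$, not necessarily prime, and put $g:=p-1$. The integer $V\equiv1 \pmod{2p}$ is sufficiently large in terms of $p$, and

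$$k:=gV,\qquad \ell:=V+k+1,\qquad h:=16g\lceil\log_2k\rceil,\qquad m:=hV,\qquad N:=2^{4m}.\tag{1}$$

Implied constants may depend on $p$.

## 2 Lower bounds for SCTSP

### 2.1 Relaxations and their size

**Definition 1.** *A relaxation of size $s$ is a set $\mathcal K=\pi(\mathbb S^s_+\cap\mathcal L)\subseteq\mathbb R^d$ that contains $t(T)$ for every tour $T$. Here $\mathbb S^s_+$ is the cone of positive semidefinite matrices of order $s$, $\mathcal L$ is an affine subspace and $\pi$ is an affine map. The associated bound is*

$$\mathrm{LB}_{\mathcal K}(c):=\inf\{c^Tt: t\in\mathcal K\}.$$

*The integrality gap of $\mathcal K$ is the infimum of the numbers $a\ge1$ with $\mathrm{OPT}(c)\le a\,\mathrm{LB}_{\mathcal K}(c)$ for all $c\ge0$.*

An LP corresponds to diagonal matrices, and several matrix inequalities may be combined into one block-diagonal inequality. Any relaxation of the general TSP in terms of edge variables fits the definition, by summing these variables over the stripes.

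Thus the SDP of [3], the LP of [2] and the Held-Karp bound (in its flow formulation) are relaxations of polynomial size. So is any fixed level of the Sherali-Adams or Lasserre hierarchy over a formulation of polynomial size.

### 2.2 Positive semidefinite rank

The *psd rank* of a nonnegative matrix $M$ is the least $s$ for which $M_{ij}=\operatorname{trace}(X_iY_j)$ with $X_i,Y_j\in\mathbb S^s_+$. The next lemma is a standard form of the factorization argument of Yannakakis [19]; see [1, 4, 7].

**Lemma 2.** *Let $\mathcal K$ be a relaxation of size $s$, and let $c^i$ be cost vectors with $\mathrm{LB}_{\mathcal K}(c^i)\ge a$. For any tours $T_j$, the matrix with entries $(c^i)^Tt(T_j)-a$ has psd rank at most $s+1$.*

*Proof.* After passing to the smallest face of $\mathbb S^s_+$ that contains $\mathbb S^s_+\cap\mathcal L$, we may assume that $\mathcal L$ contains a positive definite matrix. By strong duality there are $X_i\succeq0$ and $a_i\ge0$ with

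$$(c^i)^T\pi(Y)-a=\operatorname{trace}(X_iY)+a_i\qquad(Y\in\mathcal L).$$

Choose a feasible $Y_j$ with $\pi(Y_j)=t(T_j)$. The matrices $X_i\oplus(a_i)$ and $Y_j\oplus(1)$ give the factorization. □

A *pseudo-density of degree $\theta$* is a function $\mu:\{0,1\}^m\to\mathbb R$ such that $\mathbb E\mu=1$ and $\mathbb E[\mu Q^2]\ge0$ for all polynomials $Q$ of degree at most $\theta/2$. Expectations are uniform over the cube. For $x\in\{0,1\}^N$ and an $m$-element set $S\subseteq[N]$, let $x_S$ list the coordinates of $x$ in $S$ in increasing order of index.

**Theorem 3** (Lee, Raghavendra and Steurer [15, Theorem 3.8])**.** *There is an absolute constant $c_0>0$ with the following property. Let $f:\{0,1\}^m\to[0,1]$ and $\varepsilon\in(0,1]$, and let $\mu$ be a pseudo-density of degree $\theta$ with $\mathbb E[\mu f]<-\varepsilon$. For $N\ge2m$, the matrix $(f(x_S))_{S,x}$ has psd rank at least*

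$$\left(\frac{c_0\,\varepsilon N}{\theta m^2\|\mu\|_\infty\log N}\right)^{\theta/4}\left(\frac{\varepsilon}{\|\mu\|_\infty}\right)^{3/2}\sqrt{\mathbb Ef}.$$

## 3 Deriving the instances

We first construct a walk, a system of equations along that walk, and a code. All three are obtained by random choices.

### 3.1 The walk

Put $J:=\{V+2,\dots,V+k\}$, so that $|J|=k-1$.

**Lemma 4.** *There are a constant $\rho=\rho(p)>0$ and a sequence $u_0,\dots,u_\ell$ with*

$$u_j=j\quad(0\le j\le V),\qquad u_j\in[V]\quad(V<j\le V+k),\qquad u_\ell=V+1,$$

*such that:*

*(a) the pairs $\{u_{j-1},u_j\}$, $j\in[\ell]$, are the distinct edges of a simple graph $W$ with no cycle of length at most $g$;*

*(b) any $q\le2\rho k$ of the edges with $j\in J$ cover at least $(1-\frac1{4g})q$ vertices.*

*Proof.* For $j=V+1,\dots,V+k$, choose $u_j$ uniformly among the vertices of $[V]$ that have been chosen fewer than $4g$ times and have distance at least $g$ from $u_{j-1}$ in the graph built so far. The first condition excludes at most $V/4$ vertices. The degrees stay bounded, so the second excludes $O(1)$ vertices. Hence there are always at least $V/2$ choices, and (a) holds.

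Fix a set $U$ of $\lfloor(1-\frac1{4g})q\rfloor$ vertices. A set of $q$ indices in $J$ that forms $i$ maximal intervals involves $q+i$ of the random choices. There are at most $\binom ki2^q$ such sets. The probability that $U$ contains $q$ of the edges is therefore at most

$$\sum_i\binom ki2^q\Big(\frac{2q}V\Big)^{q+i}\le\Big(\frac{4q}V\Big)^qe^{2gq}.$$

There are at most $(2eV/q)^{(1-1/(4g))q}$ sets $U$. So (b) fails for a given $q$ with probability at most $\big(8e^{2g+1}(q/V)^{1/(4g)}\big)^q$. If $\rho$ is small enough, this is at most $4^{-q}$ for all $q\le2\rho k$. The sum over $q\ge1$ is less than 1. □

### 3.2 The equations

Regard $y\in\{0,1\}^m$ as a list of blocks $y_1,\dots,y_V\in\mathbb F_2^h$, and put $h':=(1-\frac1{2g})h$. For each $j\in J$ we impose a constraint

$$A_j\,y_{u_{j-1}}+A'_j\,y_{u_j}=\beta_j,\tag{2}$$

where $A_j,A'_j\in\mathbb F_2^{h'\times h}$ and $\beta_j\in\mathbb F_2^{h'}$. Let $\varphi(y)$ be the number of constraints that $y$ violates.

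**Lemma 5.** *The constraints (2) can be chosen with the following properties.*

*(a) Take any $q$ of the constraints, and for each of them separately choose values of its two blocks that satisfy it. Then at least $q-V$ distinct pairs (vertex, value) occur. In particular $\varphi\ge1$.*

*(b) There is a pseudo-density $\mu$ of degree $\theta=\Theta(hk)$ with $\|\mu\|_\infty\le2^m$ and $\mathbb E[\mu\varphi]=0$.*

*Proof.* Choose all entries of $A_j,A'_j,\beta_j$ independently and uniformly. We show that each property holds with probability tending to 1.

(a) There are at most $2^k$ sets of constraints, and at most $(2k)^{2k}$ patterns of equalities among the pairs. For a pattern with fewer than $q-V$ distinct pairs there are at most $2^{h(q-V)}$ choices of values. Each choice satisfies the $q$ constraints with probability $2^{-h'q}$. Since $q\le k$, we have $h(q-V)-h'q\le-hV/2$. The failure probability is thus at most $2^k(2k)^{2k}k^{-8k}$.

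A common solution of all the constraints would use at most $V<k-1-V$ pairs, so $\varphi\ge1$.

(b) For $\alpha=(\alpha_j)_{j\in J}$ with $\alpha_j\in\mathbb F_2^{h'}$, let $|\alpha|$ be the number of nonzero $\alpha_j$. Multiplying (2) by $\alpha_j^T$ and summing gives an equation $\psi(\alpha)\cdot y=\alpha\cdot\beta$, with $\psi(\alpha)\in\mathbb F_2^m$. We claim that, for a small constant $\kappa>0$, the Hamming weight satisfies

$$\operatorname{wt}\psi(\alpha)\ge\kappa h|\alpha|\qquad\text{whenever }|\alpha|\le2\rho k.\tag{3}$$

Fix $\alpha$ with $|\alpha|=q\ge1$. The blocks of $\psi(\alpha)$ at the vertices covered by its constraints are independent and uniform. By Lemma 4(b) there are between $(1-\frac1{4g})q$ and $2q$ of them. Choose $\kappa$ so small that $\sum_{i\le\kappa hq}\binom{2hq}i\le2^{hq/(8g)}$. Then $\alpha$ violates (3) with probability at most $2^{-hq+3hq/(8g)}$. There are at most $k^q2^{h'q}$ such $\alpha$, so (3) fails with probability at most

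$$\sum_{q\ge1}\big(k\,2^{-h/(8g)}\big)^q\le\sum_{q\ge1}k^{-q}.$$

Given (3), we use the construction of Grigoriev [8] and Schoenebeck [17]. Let $\theta:=2\lfloor\kappa\rho hk/2\rfloor$. Call $z\in\mathbb F_2^m$ *derivable* if $\operatorname{wt}z\le\theta$ and $z=\psi(\alpha)$ for some $\alpha$ with $|\alpha|\le\rho k$. By (3) this $\alpha$ is unique. Put

$$\mu(y):=\sum_{z=\psi(\alpha)\text{ derivable}}(-1)^{\alpha\cdot\beta+z\cdot y}.$$

Then $\mathbb E\mu=1$ and $\|\mu\|_\infty\le2^m$.

On vectors of weight at most $\theta/2$, write $z\sim z'$ if $z+z'$ is derivable. Suppose $z\sim z'\sim z''$, through $\alpha$ and $\alpha'$. Then $\psi(\alpha+\alpha')=z+z''$ has weight at most $\theta$, and (3) gives $|\alpha+\alpha'|\le\rho k$. So $\sim$ is an equivalence relation, and the signs $(-1)^{\alpha\cdot\beta}$ multiply along it.

The matrix with entries $\mathbb E[\mu(y)(-1)^{(z+z')\cdot y}]$ is therefore block diagonal, and each block is the outer product of a sign vector with itself. It is positive semidefinite, so $\mu$ is a pseudo-density of degree $\theta$.

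Finally, the indicator that constraint $j$ holds is the average of $(-1)^{\alpha\cdot\beta+\psi(\alpha)\cdot y}$ over the $\alpha$ supported on $\{j\}$. Each of these $\psi(\alpha)$ is derivable, since $2h\le\theta$. Hence $\mathbb E[\mu\varphi]=0$. □

### 3.3 Labels and their code

A *label* of a vertex $v\in[V]$ is a pair $\sigma=(v,(n_1,\dots,n_h))$ with $n_1,\dots,n_h\in[N]$. Given $x\in\{0,1\}^N$, its *value* is $(x_{n_1},\dots,x_{n_h})\in\mathbb F_2^h$. There are $\Lambda:=VN^h$ labels. Put

$$d_0:=2k+\lceil(2g+1)\log(2\Lambda)/\log k\rceil.$$

The next lemma follows from the usual random construction of subspace-evasive sets; compare [9].

**Lemma 6.** *There is a map $H$ from the labels to $\{0,\dots,k-1\}^{d_0}$ such that:*

*(a) the differences $H(\sigma')-H(\sigma)$, for ordered pairs with $\sigma\ne\sigma'$, are distinct;*

*(b) the images of any $q\le2k$ distinct labels span a space of dimension at least $q-V$ over $\mathbb Q$.*

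*Proof.* Choose $H$ uniformly. Property (a) fails with probability at most $\Lambda^4k^{-d_0}$.

If (b) fails, there is a sequence of $2k$ distinct labels in which $V$ images lie in the span of their predecessors. A subspace of dimension at most $2k$ contains at most $k^{2k}$ points of $\{0,\dots,k-1\}^{d_0}$. So this has probability at most

$$(2\Lambda)^{2k}k^{(2k-d_0)V}\le(2\Lambda)^{-V}.$$

Both probabilities tend to 0. □

### 3.4 Stripes and costs

Let $B:=20pk^2+1$. We write integers in base $B$ with signed digits of absolute value less than $B/2$. This representation is unique, and a nonzero integer has the sign of its leading digit. Name consecutive powers of $B$ as follows:

$$w_0>w_1>\dots>w_{V+1}>(d_0\text{ code powers})>b_1>\lambda_1>b_2>\lambda_2>\dots>b_k>\lambda_k=B.$$

For a label $\sigma$ of $v\in[V]$, let $P(\sigma)$ be $w_v$ plus the integer with digits $H(\sigma)$ at the code powers. The vertices $v=0$ and $v=V+1$ each get a single label, with $P=w_v$.

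Choose a bijection $j\mapsto i(j)$ from $\{V+1,\dots,V+k\}$ to $[k]$ such that $u_j<u_{j'}$ implies $i(j)<i(j')$. We say that $b_{i(j)}$ *belongs to* the vertex $u_j$. Put $o_j:=\lambda_{i(j)}$ for these $j$, and $o_j:=0$ for all other $j$. Finally let

$$\tau:=w_{V+1}-w_0+\sum_{i=1}^kb_i+(\ell+k+p).\tag{4}$$

Modulo $p$ we have $B\equiv V\equiv1$ and $k\equiv-1$. Hence $\tau\equiv V+3k+1\equiv-1$.

Let $n=pr$, where $r\ge4Bw_0$ is arbitrary. For later use we note that

$$\log(4pBw_0)=O(k\log k+\log\Lambda)=O(k\log^2k).\tag{5}$$

The residue classes modulo $p$ are called *columns*. An edge traversed from a city $a$ to $a+pz$, with $|z|<r/2$, stays in its column and is said to have *step* $z$. We use four kinds of edges.

| kind | positive direction | cost |
|---|---|---|
| base edge | step $1$ | $0$ |
| jump $i$, for $i\in[k]$ | step $b_i$ | $4$ |
| link of class $j$, for $j\in[\ell]$ | step $P(\sigma')-P(\sigma)-o_j+o_{j-1}$ | $3$ if allowed |
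| crossing | from $a$ to $a-\tau$ | $9V$ |

In the third row, $\sigma$ and $\sigma'$ range over the labels of $u_{j-1}$ and $u_j$ respectively.

Given $x\in\{0,1\}^N$, a link of class $j\in J$ is *allowed* if the values of its two labels satisfy constraint $j$. Links of the other classes are always allowed. Links that are not allowed, and all stripes not in the table, cost $18k+3$. This defines the cost vector $c^x$.

The stripes in the table are distinct. Indeed, the digits of a link at the powers $w_v$ determine its class and direction by Lemma 4(a), and its code digits then determine its labels by Lemma 6(a). The base edges form one cycle on each column, and a positive crossing leads to the next column.

In a sum of at most $6k$ steps of jumps and links and at most $6k$ terms $\pm1$, the digits add without carries. Such a sum has absolute value less than $r/4$, and so does $\tau$. All sums below are of this kind.

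## 4 The costs of tours

Given a tour, a *hole* is a base edge that the tour does not use. A *special edge* is an edge of the tour that is not a base edge. We call the positive direction of the base edges *up*.

### 4.1 A tour for every labelling

Split an $m$-element set $S\subseteq[N]$, in increasing order, into $V$ tuples of length $h$. This gives one label to each vertex of $[V]$, and the values of these labels are the blocks of $x_S$. Put

$$L:=9pV+4k+3\ell=16k+12V+3.$$

**Lemma 7.** *For every $S$ there is a tour $T_S$, independent of $x$, whose cost under $c^x$ is $L+18k\,\varphi(x_S)$.*

*Proof.* We describe a closed trail that starts with a hole and alternates between holes and special edges. All edges are traversed in the positive direction.

The special edges are the links of classes $1,\dots,\ell$, in this order and with the labels given by $S$, followed by $p$ crossings. After the link of class $v\in[V]$ we insert the jumps that belong to $v$, by increasing index. Thus the jumps occur in the order $b_1,\dots,b_k$. There are $\ell+k+p$ holes, so the steps add up to $\tau$, and the $p$ crossings close the trail.

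Let $T_S$ consist of these special edges and all base edges other than the holes. Its cost is as stated. We must show that it is a single cycle.

Name the holes in the first column as follows:

- $F_0$ is the first hole and $F_{V+1}$ is the last;
- $F_v$ follows the link of class $v$, for $v\in[V]$;
- $E_i$ follows jump $i$;
- $G_{i(j)}$ follows the link of class $j$, for $V<j\le V+k$.

Apart from the unit digit, the displacement from $E_i$ to $G_i$ is $-\lambda_i+b_{i+1}+\dots+b_k$. Hence $G_i$ lies strictly between the two holes adjacent to jump $i$.

It follows that, going up the column, we meet the holes in groups for $v=V+1,V,\dots,1,0$. The group of $v$ reads $F_v,G_i,E_i,G_{i+1},E_{i+1},\dots$, where $b_i,b_{i+1},\dots$ belong to $v$. The holes are vertex-disjoint, so $T_S$ is 2-regular. The crossings and the other $p-1$ columns form a single path from the upper end of $F_{V+1}$ to the lower end of $F_0$, which we treat as one special edge.

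From the lower end of a hole, $T_S$ leads back along a special edge to the upper end of the preceding hole of the trail. It then goes up to the lower end of the next hole of the column. This defines a permutation of the holes:

$$F_0\mapsto F_V,\qquad F_v\mapsto F_{v-2}\ \ (2\le v\le V),\qquad F_1\mapsto F_{V+1}\mapsto E_{i(V+k)},$$

$$E_i\mapsto G_i,\qquad G_{i(j)}\mapsto E_{i(j-1)}\ \ (j\in J),\qquad G_{i(V+1)}\mapsto F_{V-1}.$$

Since $V$ is odd, the orbit of $F_0$ passes through the $F_v$ with odd $v$, then $F_{V+1}$, then all $E_i$ and $G_i$, and finally the remaining $F_v$. So $T_S$ is a tour. □

### 4.2 The main trail of a cheap tour

For the rest of Section 4, fix $x$ and a tour $T$ whose cost under $c^x$ is less than $18k$. Its special edges are jumps, allowed links and crossings, and there are fewer than $6k$ of them.

Every city meets as many holes as special edges. Pairing them at each city partitions the holes and special edges into closed alternating trails. On an oriented trail each edge has a sign. The *net count* of a set of edges is the sum of their signs.

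The first paragraph of the next proof is an argument from the two-stripe problem [6, 11].

**Lemma 8.** *One of the trails, $Z$, can be oriented and cut open at a crossing so that the following hold.*

*(a) $Z$ has between $p$ and $2p$ crossings, counting the one at the cut. The crossings between two holes of the same column have net count 0.*

*(b) Every jump $i$ and every class of links has net count 1 on $Z$.*

*(c) Let $\nu$, $\nu'$ and $\eta$ be the numbers of negative jumps, negative links and negative holes on $Z$. Then $\eta\le\nu+\nu'+p/2$.*

*Proof.* Since $2g\cdot9V=18k$, the tour has fewer than $2(p-1)$ crossings. Count the crossings at each of the $p$ boundaries between consecutive columns. These $p$ numbers have the same parity, and at most one of them is zero. They cannot all be even, as their sum would then be at least $2(p-1)$. So they are all odd, and one of them equals 1.

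Let $Z$ be the trail through this single crossing. Orient $Z$ so that the crossing is positive, and cut it there. Since $Z$ is closed, its net count at every boundary is 1. The rest of $Z$ never passes the chosen boundary. This gives (a).

The crossings of $Z$ contribute $-p\tau$, so the steps of its other edges add up to $\tau$ modulo $r$. Both numbers are less than $r/4$ in absolute value, so they are equal and we may compare digits with (4).

The digit at $b_i$ shows that jump $i$ has net count 1. Let $a_j$ be the net count of class $j$. The digit at $\lambda_{i(j)}$ gives $a_j=a_{j+1}$ for $V<j\le V+k$. The digit at $w_v$ then gives $a_v=a_{v+1}$ for $v\in[V]$, and the digit at $w_0$ gives $a_1=1$. This proves (b).

By the unit digit, the holes have net count $\ell+k+p$. Their number equals the number of special edges on $Z$, which is at most $(k+2\nu)+(\ell+2\nu')+2p$. This proves (c). □

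Call jump $i$ *clean* if it occurs exactly once on $Z$; it is then positive. At least $k-\nu$ jumps are clean.

The *span* of a clean jump is the part of its column strictly between the hole before it and the hole after it, going up from the former. The jump is *empty* if its span contains no hole. It is *witnessed* if its span contains a hole of $Z$.

Let $\xi$ be the number of special edges not on $Z$. This is also the number of holes not on $Z$. Spans that contain no hole of $Z$ are pairwise disjoint. Hence at most $\xi$ clean jumps are neither empty nor witnessed.

For each witnessed jump $i$, choose one hole of $Z$ in its span. The *witness* of the jump is the part of $Z$ between the jump and the chosen hole, including the holes at both ends. It either starts directly after the jump or ends directly before it.

Let $\Delta$ be the sum of the steps of the jumps and links in the witness, and let $s_0,\dots,s_q$ be the signs of its holes. By Lemma 8(a), the displacement between the midpoints of its first and last holes, counted in base edges, is

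$$\Delta+\sum_{j=1}^q\frac{s_{j-1}+s_j}2.\tag{6}$$

Whether the witness follows or precedes the jump, this number lies strictly between $-b_i-1$ and $0$. Since $\Delta$ and $b_i$ are multiples of $B$, we get $-b_i\le\Delta\le0$. The digit of $\Delta$ at $b_i$ is zero, because the jump is clean.

So there are two possibilities.

- If $\Delta=0$, we say that the witness has *type 0*. It then contains no clean jump.
- Otherwise the leading digit of $\Delta$ is negative and stands at a power $\omega<b_i$, called the *level* of the witness. The witness has *type $b$* or *type $\lambda$* according to the name of $\omega$. It contains no clean jump larger than $\omega$, since that jump would give $\Delta$ a nonzero digit above $\omega$.

### 4.3 Counting the clean jumps

**Lemma 9.** *The number of empty jumps plus the number of witnesses of type 0 is at most $\eta+1$.*

*Proof.* Let $\eta_1$ be the number of negative holes that are adjacent on $Z$ to an empty jump. At each of these holes, exchange the ends of the two special edges paired with it. Each exchange keeps a 2-regular multigraph and changes its number of cycles by at most one.

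Afterwards each empty jump joins the upper end of the hole before it to the lower end of the hole after it. It therefore forms a cycle with its span. These cycles are distinct and we began with one cycle, so there are at most $\eta_1+1$ empty jumps.

Now consider a witness of type 0. As (6) is negative, two consecutive holes of the witness are negative. The witness has at least two special edges, because a single jump or link has nonzero step and a single crossing changes the column. So one of these two negative holes is interior to the witness, and is not adjacent to any clean jump.

The clean jumps cut $Z$ into pieces. A piece contains at most two witnesses of type 0, one for each jump that bounds it. If it contains one, it has a negative hole not adjacent to an empty jump, as just shown. If it contains two, neither bounding jump is empty, so it has at least two such holes. Hence there are at most $\eta-\eta_1$ witnesses of type 0. □

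**Lemma 10.** *There are at most $2\nu$ witnesses of type $b$.*

*Proof.* A witness of level $b_{i'}$ contains a negative jump of step $-b_{i'}$. The witnessed jump is the nearest clean jump larger than $b_{i'}$ on one side of this negative jump. So each negative jump accounts for at most two witnesses. □

**Lemma 11.** *There are at most $2\nu'+10V+2$ witnesses of type $\lambda$.*

*Proof.* Let $K=\ell+2\nu'\le6k$ be the number of links on $Z$. They cut $Z$ into $K+1$ segments, which we call *nodes*. The *potential* of a node is the sum of the steps of the links before it. Its *site* is the list of digits of its potential at the powers above $b_1$.

Only links contribute to these digits and to the digits at the powers $\lambda_i$. So a witness of type $\lambda$ and level $\omega$ begins and ends in two different nodes with the same site. The later potential minus the earlier one has a negative leading digit at $\omega$. We regard the witness as an edge between these two nodes.

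Process these edges in order of increasing level, and discard each edge that closes a cycle with the edges kept so far. We bound the kept and the discarded edges separately.

*Kept edges.* By Lemma 8(b) we can choose a link of each class $j\in J$ on $Z$. Let $Y$ be the graph on the labels of these links, in which each link joins its two labels.

A cycle of $Y$ projects to a closed trail of $W$, so it has more than $g$ edges. Hence at most $k/g=V$ components of $Y$ contain a cycle. The links are allowed, so by Lemma 5(a) the union of these components has at most $V$ more edges than vertices. The cycle space of $Y$ thus has dimension at most $2V$. Equivalently, the signed incidence vectors of its edges have rank at least $k-1-2V$.

Extend $H$ linearly to the formal combinations of the at most $2k$ labels of $Y$. By Lemma 6(b) its kernel has dimension at most $V$. So the code digits of the links on $Z$ span a space of dimension at least $k-1-3V$.

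These vectors are differences between the code digits of sites, so at least $k-3V$ distinct sites occur. The kept edges form a forest and only join nodes with equal sites. Their number is at most

$$K+1-(k-3V)=2\nu'+4V+2.$$

*Discarded edges.* Let a discarded edge of level $\omega$ close the cycle $C$. All edges of $C$ have level at most $\omega$, so none of them contains a clean jump larger than $\omega$.

Those jumps cut $Z$ into *$\omega$-pieces*. The node containing such a jump is the only node that edges of $C$ before and after the jump can share. Since $C$ is a simple cycle, all its edges lie in one $\omega$-piece $\Pi$.

A witness of level $\omega$ is adjacent to a clean jump larger than $\omega$. So $\Pi$ contains at most two of them: one that starts at the beginning of $\Pi$, and one that stops at its end. Edges of lower level do not change the digits of the potential at $\omega$ or above. The changes around $C$ add up to zero, so both witnesses of level $\omega$ exist and lie on $C$. In particular, only one of them is discarded.

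Both have a negative digit at $\omega$, so $C$ traverses them in opposite directions relative to $Z$. Start at the first node of $\Pi$ and follow the first of these witnesses. Continuing along $C$, we reach the last node of $\Pi$ by edges of lower level. We conclude that

$$\text{the sum of the steps of the links in }\Pi\text{ has its leading digit at }\omega.\tag{7}$$

We have assigned distinct pairs $(\Pi,\omega)$ to the discarded edges. Pieces of the same level are disjoint, and for $\omega'<\omega$ the $\omega'$-pieces refine the $\omega$-pieces.

For each assigned pair, remove from $\Pi$ the maximal assigned pieces of lower level that it contains, and consider the links that remain. These sets of links are pairwise disjoint. By (7), the steps in each set have a sum whose digit is zero at every $w_v$ and nonzero at $\omega$.

The first fact says that the net counts of the classes in the set form a circulation on $W$. The second says that this circulation is not zero. By Lemma 4(a) the set has more than $g$ links. Hence at most $K/g\le6V$ edges are discarded. □

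**Theorem 12.** *For every $x\in\{0,1\}^N$ one has $\mathrm{OPT}(c^x)\ge18k-9V$.*

*Proof.* We may assume that an optimal tour costs less than $18k$. At most $\nu$ of the $k$ jumps are not clean, and at most $\xi$ clean jumps are neither empty nor witnessed. Lemmas 9, 10 and 11 count the others. With Lemma 8(c) we obtain

$$k\le\nu+\xi+(\eta+1)+2\nu+(2\nu'+10V+2)\le4\nu+3\nu'+\xi+10V+\frac p2+3.$$

The trail $Z$ has at least $p$ crossings, exactly $k+2\nu$ jumps and exactly $\ell+2\nu'$ links. Each of the other $\xi$ special edges costs at least 3. The tour therefore costs at least

$$L+8\nu+6\nu'+3\xi\ \ge\ L+2k-20V-p-6\ =\ 18k-8V-p-3.$$

This is at least $18k-9V$ for large $V$. □

## 5 A comparison between the bounds and the optimal value

**Theorem 13.** *For every integer $p\ge16$ there is a $\gamma>0$ such that the following holds for all sufficiently large multiples $n$ of $p$. If $\mathcal K$ is a relaxation, in the sense of Definition 1, of size at most*

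$$n^{\gamma\log n/(\log\log n)^2},$$

*then there is a vector $c$ of nonnegative integer stripe costs, with at most five distinct entries, such that*

$$\mathrm{OPT}(c)>\Big(\frac98-\frac2p\Big)\mathrm{LB}_{\mathcal K}(c).$$

*Proof.* By (5) we can choose $V\equiv1\pmod{2p}$ so that $n\ge4pBw_0$ and $k=\Theta(\log n/(\log\log n)^2)$. The construction of Section 3 then applies.

Let $s$ be the size of $\mathcal K$, and suppose that $\mathrm{LB}_{\mathcal K}(c^x)\ge L+1$ for all $x\in\{0,1\}^N$. By Lemma 7,

$$(c^x)^Tt(T_S)-(L+1)=18k^2f(x_S),\qquad\text{where}\quad f:=\frac1k\Big(\varphi-\frac1{18k}\Big).$$

By Lemma 2, the matrix $(f(x_S))$ has psd rank at most $s+1$.

On the other hand $1\le\varphi\le k$, so $\frac1{2k}\le f\le1$. The pseudo-density of Lemma 5(b) gives $\mathbb E[\mu f]=-1/(18k^2)$. Apply Theorem 3 with $\varepsilon=1/(20k^2)$. Since $\|\mu\|_\infty\le2^m=N^{1/4}$, we obtain for large $k$ that

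$$s+1\ge N^{\theta/8-1}.$$

As $\theta=\Theta(hk)$ and $\log N=\Theta(hk)$, this gives

$$\log s=\Omega(k^2\log^2k)=\Omega\Big(\frac{(\log n)^2}{(\log\log n)^2}\Big).$$

For small $\gamma$ this contradicts the assumption on $s$.

Hence $\mathrm{LB}_{\mathcal K}(c^x)<L+1\le16k+13V$ for some $x$. By Theorem 12, $\mathrm{OPT}(c^x)\ge18k-9V$. It remains to note that

$$\frac{18k-9V}{16k+13V}=\frac98-\frac{189}{128p-24}>\frac98-\frac2p.$$

□

The zero costs are not essential. Adding $1/n$ to every stripe cost adds 1 to the cost of every tour, and the proof goes through with $L+2$ in place of $L+1$. So the same gap occurs for strictly positive distances, as assumed in [2].

**Corollary 14.**

*(a) Let $\mathcal K_n$ be relaxations of size polynomial in $n$. As $n$ runs through the powers of 2, the limit inferior of their integrality gaps is at least $9/8$.*

*(b) Fix $p\ge16$. For multiples $n$ of $p$, every representation of $EL(n)$ as an affine image of the feasible region of an SDP has size $n^{\Omega(\log n/(\log\log n)^2)}$. The same bound holds for the number of facets of $EL(n)$.*

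*Proof.* For (a), apply Theorem 13 with $p$ an arbitrarily large power of 2. For (b), the polytope $EL(n)$ has integrality gap 1. A polytope with $s$ facets has a representation of size $s$, given by its slack variables. □

## 6 Summary and concluding remarks

We have shown that circulant symmetry does not allow an exact, or even a nearly exact, convex formulation of polynomial size. Every polynomial-size family of LP or SDP relaxations whose feasible regions do not depend on the costs has worst-case integrality gap at least $9/8$. This covers every strengthening of the bounds in [2] by polynomially many valid inequalities, additional variables or matrix inequalities of polynomial order.

Some condition on $n$ is necessary, since for prime $n$ a cheapest stripe is already a tour. The result is asymptotic, and says nothing about instances of the sizes tested in [2].

Three questions remain.

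- The best worst-case gap attainable with polynomial size lies between $9/8$ and the Held-Karp value 2. We have not determined it.
- Our instances are not metric, and the theorem does not apply to relaxations that only need to perform well on metric circulant costs.
- Each jump in the construction needs a digit of its own, which limits the method to quasi-polynomial size bounds. We do not know whether, for every $\varepsilon>0$, some relaxation of quasi-polynomial size has gap at most $1+\varepsilon$.
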